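# LOWER BOUNDS FOR LOCATING IMPERFECTLY ALIGNED CHANGE-POINTS IN MULTIPLE SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

The screening and ranking algorithm (SaRa) of Song, Min and Zhang finds a change-point shared by $N$ sequences by combining local scan statistics and keeping the local maximizers. Its theory assumes perfect alignment. We ask how accurately one shared change-point can be located, in Gaussian noise of known variance, when each carrier's change-point is moved by an independent bounded shift with a symmetric unimodal law. For shifts uniform over $w$ markers, we prove that the Kullback–Leibler divergence between adjacent locations is exactly $1/w$ times its aligned value, whatever the jump size. For uniform shifts we deduce the best error exponent and, in continuous time, the best asymptotic variance. Both are approached on long windows when the laws of the shifts and jumps are known. We then prove a lower bound for all continuous combining rules at once. In continuous time, with a bounded shift density, the best localization rate of a SaRa scan with $B$ bandwidths is $N^{-1/2}+(NB)^{-1/3}$. Thus no such rule improves on $N^{-1/3}$ with one bandwidth, and order $\sqrt N$ bandwidths are necessary and sufficient for the optimal rate $N^{-1/2}$.

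**Keywords and phrases:** change-point localization; multi-sample inference; imperfect alignment; cube-root rate

## 1. Introduction

A copy number variation (CNV) appears in array data as a change in mean intensity, and many individuals may carry the same one. Song, Min and Zhang (2016) exploit this by combining the SaRa statistics of Niu and Zhang (2012) across samples. For six combining rules, they prove that the change-points are located to within a bandwidth as $N\to\infty$, and that power tends to one exponentially fast. Their theorems place all carriers' change-points at the same marker. Their Section 4.2.3 treats randomly shifted change-points by simulation. We study the limits of their approach, and of any other, in that setting.

### 1.1. Statistical model

We consider one isolated change-point and scale the known noise variances to one. For $1\le i\le N$ and $t\in\mathbb R$, the cumulative intensity satisfies

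$$dY_i(t)=\{\mu_i+\delta_i1(t>\tau+U_i)\}\,dt+d\beta_i(t),\qquad Y_i(0)=0. \tag{1.1}$$

The $\mu_i$ are constants, the $\beta_i$ are two-sided standard Brownian motions, and the shifts $U_i$ have law $G$. The jumps $\delta_i$ are identically distributed, with $\kappa=\mathbb E\delta^2>0$ and $\mathbb E\delta^8<\infty$. All random elements are independent. In Song, Min and Zhang (2016), a proportion $\pi$ of samples carry a $N(\Delta,\eta^2)$ jump, so that $\kappa=\pi(\Delta^2+\eta^2)$.

Fix $a\ge1$. We treat two cases.

- **(M) Markers.** The location $\tau$ lies in $\Theta=\mathbb Z\cap[-a,a]$, and $G$ has a mass function $g$ on the integers. The increments $Y_i(t)-Y_i(t-1)$, $t\in\mathbb Z$, are then sufficient and follow the usual model for array data.
- **(C) Continuum.** The location lies in $\Theta=[-a,a]$, and $G$ has a bounded density $g$. This idealizes dense, noisy markers.

In both cases $g$ is even, nonincreasing on $[0,\infty)$, and has bounded support. Let $1/w$ be its peak value (its essential supremum in case (C)). Let $R$ be the number of points in the support in case (M), and the length of the support in case (C). Then $w\le R$, with equality when $G$ is uniform.

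All our lower bounds remain valid if the $\mu_i$ and $\delta_i$, and hence the carriers, are revealed.

### 1.2. Current methods

Localization is well understood for aligned change-points. Bai (2010) and Wang and Samworth (2018) treat many sequences, and Verzelen et al. (2023) give optimal rates for one sequence. Reale, Price and Robertson (2027) obtain sharp error exponents when the carriers are sparse and unknown.

Random individual change-points go back at least to the multi-path model of Joseph and Wolfson (1993). The result closest to ours is that of Bleakley and Vert (2011, Section 5.2). They give a condition on the noise under which the group fused lasso selects a point in the support of the individual change-points. Fisch, Eckley and Fearnhead (2019) allow bounded lags in their algorithm and prove consistency for aligned anomalies. Chan (2023) uses a common intensity function to improve the estimates of individual change-points. We know of no earlier exact information formula for (1.1), and no lower bound in this model over all combining rules.

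Cube-root rates are familiar for particular estimators that fit a step to a gradual change (Kim and Pollard, 1990; Banerjee and McKeague, 2007). So is smoothing a criterion to escape them (Horowitz, 1992). Our upper bound for scans uses these ideas. Our lower bound shows that changing the combining rule cannot help.

### 1.3. Motivations

First, the exponential convergence proved by Song, Min and Zhang (2016) comes without a best exponent. We require the level to hold at every wrong marker, whereas they require it a bandwidth away from the change-point. The exponent is then at most $\kappa/(2w)$, and this is sharp for uniform shifts.

Second, their paper compares several ways of combining the scan statistics and proposes the adaptive Fisher's statistic. One may hope that a further rule would do better. For localization in case (C), the sum of squares already has the best rate available at one bandwidth, and that rate is not optimal.

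Finally, they show that multiple sample scans detect shared change-points better than a single sample procedure. For localization under imperfect alignment, the order can be reversed.

Section 2 defines the procedures, and Section 3 states the results. Section 4 evaluates the bounds in two examples. The proofs are in the Appendix.

## 2. Method

### 2.1. SaRa with an arbitrary combining rule

The SaRa statistic at bandwidth $h$ is

$$D_i(t,h)=\{2Y_i(t)-Y_i(t-h)-Y_i(t+h)\}/h.$$

A *scan with $B$ bandwidths* is a process

$$W(t)=\Psi\big(\{D_i(t,h_b):1\le i\le N,\ 1\le b\le B\}\big), \tag{2.1}$$

where $h_1,\dots,h_B>0$ and $\Psi:\mathbb R^{NB}\to[-\infty,\infty]$ is continuous. The rule $\Psi$ may depend on $N$, on $G$, and even on the $\mu_i$ and $\delta_i$.

Fix a screening radius $h>0$. The set $\mathcal M$ of local maximizers consists of those $t$ with $W(t)>W(s)$ for $s\in(t-h,t)$ and $W(t)\ge W(s)$ for $s\in(t,t+h)$. In case (M), all positions are integers and $h\ge2$.

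**Remark 1.** The sum, weighted sum, Fisher, Stouffer, higher criticism and adaptive Fisher scans all have the form (2.1) with $B=1$. Thresholding and carrier identification only delete points from $\mathcal M$.

### 2.2. Combining bandwidths before combining samples

The following scan, for case (C), needs only an upper bound on $R$.

**Algorithm 1: Tent-weighted SaRa.**

1. *Fix $\bar h>R/2$. Put $h_b=b\bar h/B$ and $f_b=\min(b,B+1-b)/B$, so that $f_{B+1}=0$.*
2. *Calculate $Z_i(t)=\sum_{b=1}^B(f_{b+1}-f_b)h_bD_i(t,h_b)$ and $W(t)=\sum_iZ_i(t)^2$.*
3. *Return the leftmost maximizer $\tilde\tau$ of $W$ on $[-a-2h,a+2h]$.*

For $B=1$, this is the sum of squares scan.

### 2.3. Likelihood refinement

Suppose that $G$ and the law of the jumps are known. Fix an integer $\ell>a+2h+R/2+2$. The contrasts

$$C_i(u)=Y_i(\ell)-Y_i(u)-\frac{\ell-u}{2\ell}\{Y_i(\ell)-Y_i(-\ell)\},\qquad |u|\le\ell,$$

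do not involve $\mu_i$. Their log-likelihood at $\tau=t$ is

$$\Lambda_\ell(t)=\sum_{i=1}^N\log\mathbb E_{\delta,U}\exp\Big\{\delta C_i(t+U)-\delta^2\,\frac{\ell^2-(t+U)^2}{4\ell}\Big\}.$$

**Algorithm 2: Likelihood refinement.**

1. *In case (M), given $\lambda>0$, return $\hat\theta=\{t\in\Theta:\Lambda_\ell(t)\ge\max_{s\in\Theta}\Lambda_\ell(s)-N\lambda\}$.*
2. *In case (C), run Algorithm 1 with $B=\lceil\sqrt N\rceil$, and round $\tilde\tau$ to the nearest $t_0\in N^{-1/2}\mathbb Z$. Interpolate $\Lambda_\ell$ at $t_0$ and $t_0\pm N^{-1/2}$ by a parabola. Return its vertex $\hat\tau$, or $t_0$ if it has none.*

The second step is Le Cam's one-step construction.

## 3. Statistical properties

We address two questions. How much information about $\tau$ survives the shifts? How much of it can a scan use?

Write KL and TV for Kullback–Leibler divergence and total variation distance, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a fixed baseline and a fixed jump $\delta\ne0$, let $Q_\tau$ be the law of one sequence, with its shift unobserved. Let $G_d$ be the law of $U+d$, and put

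$$K(d)=\mathrm{KL}(Q_d\|Q_0),\qquad \omega_d=\mathrm{TV}(G_d,G),\qquad \varphi_\delta(d)=\min(\delta^2d,1)\min(d/w,1).$$

**Theorem 1.** *Let $d>0$, with $d$ an integer in case (M).*

a. *In both cases, $K(d)=K(-d)\le\delta^2d\,\omega_d/2\le\delta^2d^2/(2w)$.*

b. *In case (M) with $G$ uniform, $K(d)\ge dK(1)$ and*
$$K(1)=\frac{\delta^2}{2w}.$$

c. *In case (C), the family $\{Q_\tau\}$ is differentiable in quadratic mean. Its Fisher information is at most $\delta^2/w$, with equality when $G$ is uniform.*

d. *In both cases with $G$ uniform, $c\,\varphi_\delta(d)\le H^2(Q_d,Q_0)\le2\varphi_\delta(d)$ for a universal constant $c>0$.*

**Remark 2.** Part (b) can be anticipated in two opposite limits. A weak jump is averaged into a ramp, and each of $w$ markers contributes $\delta^2/(2w^2)$. A strong jump reveals the individual change-point, and only the fraction $1/w$ of carriers at the edge contribute, each by $\delta^2/2$. The theorem says that the same value holds exactly at every strength in between.

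The bounds are linear in $\delta^2$. The optimal constants therefore depend on the carrier proportion and the jump sizes only through $\kappa$.

**Theorem 2.**

a. *In case (M), let $\hat\theta\subset\Theta$ be any procedure with $\limsup_N\Pr_\tau(t\in\hat\theta)\le\alpha<1$ for all distinct $t,\tau\in\Theta$. Then, for every $\tau$,*
$$\limsup_{N\to\infty}\,-\frac1N\log\Pr\nolimits_\tau(\tau\notin\hat\theta)\le\frac{\kappa}{2w}.$$
*If $G$ is uniform, $0<\lambda<\kappa/(2w)$, and $\ell$ is a large enough constant, then Algorithm 2 meets the condition with $\alpha=0$ and has $\Pr_\tau(\tau\notin\hat\theta)\le|\Theta|e^{-N\lambda}$.*

b. *In case (C), every estimator satisfies, for every $N$,*
$$\sup_{\tau\in\Theta}\mathbb E_\tau(\hat\tau-\tau)^2\ge\big(N\kappa/w+10/a^2\big)^{-1}.$$
*If $G$ is uniform, then for each $\tau$ and each large enough $\ell$, Algorithm 2 gives $\sqrt N(\hat\tau-\tau)\Rightarrow N(0,v_\ell)$, where $v_\ell\to w/\kappa$ as $\ell\to\infty$.*

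The next theorem describes the passage from aligned to dispersed change-points at every sample size.

**Theorem 3.** *Consider case (C) with $G$ uniform and known, and with $\tau$ ranging over $\mathbb R$. Let the $\mu_i$ and $\delta_i$ be known constants, with some $\delta_i\ne0$. Let $d_*$ be the smallest $d$ with $\sum_i\varphi_{\delta_i}(d)\ge1$. Every estimator satisfies*

$$\sup_\tau\Pr\nolimits_\tau(|\hat\tau-\tau|\ge d_*/16)\ge1/4.$$

*For each $\alpha>0$, some estimator satisfies $\sup_\tau\Pr_\tau(|\hat\tau-\tau|>C_\alpha d_*)\le\alpha$, where $C_\alpha$ depends only on $\alpha$.*

For $n$ carriers with jumps of size $\delta$,

$$d_*=\max\Big\{\frac1{n\delta^2},\ \sqrt{\frac{w}{n\delta^2}},\ \frac wn\Big\}.$$

Misalignment thus starts to matter at $w\asymp1/(n\delta^2)$, which is $n$ times finer than the resolution of one sequence.

We now turn to the second question. Put $\gamma=\mathbb E(\delta^2+R\delta^4)/w^2$.

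**Theorem 4.**

a. *In case (M), every scan with $B$ bandwidths satisfies*
$$\Pr\nolimits_\tau(\tau\notin\mathcal M)\ge\tfrac14\exp\{-2(2B+1)N\gamma\}.$$

b. *In case (C), fix $G$, the jump law and $h$. Let $B$, the bandwidths and $\Psi$ depend arbitrarily on $N$, and put*
$$\rho_N=N^{-1/2}+(NB)^{-1/3}.$$
*If $\epsilon_N=o(\rho_N)$, the probability that $\mathcal M$ meets $(\tau-\epsilon_N,\tau+\epsilon_N)$ tends to zero.*

c. *In the same setting, for every sequence $B$, Algorithm 1 has $\Pr_\tau(\tilde\tau\in\mathcal M)\to1$ and $\tilde\tau-\tau=O_p(\rho_N)$.*

**Remark 3.** The multiple-bandwidth SaRa of Song, Min and Zhang (2016) selects from the union of a fixed number of single-bandwidth sets $\mathcal M$. By part (b) and a union bound, its error in case (C) is also at least of order $N^{-1/3}$. The loss occurs at screening, so no ranking step can repair it.

**Remark 4.** Suppose that the $\mu_i$ and $\delta_i$ are known in case (C). Choose $\delta_0>0$ with $\Pr(|\delta|\ge\delta_0)>0$, and average the single sample maximum likelihood estimates over the samples with $|\delta_i|\ge\delta_0$. Their errors are independent and centered, with bounded variance; see (A.3). This average has error $O_p(N^{-1/2})$. It beats every scan with a fixed number of bandwidths, even a scan given the same knowledge.

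## 4. Numerical result

The numbers here are evaluations of the bounds; no simulation is involved.

Song, Min and Zhang (2016) simulate shifts of 0, 1, 2 and 3 markers with probabilities 0.4, 0.3, 0.2 and 0.1. With symmetric signs, $w=2.5$ and $R=7$. By Theorem 1, at most 40% of the divergence between adjacent locations remains. Their jumps are large, so Theorem 4(a) adds no further restriction in that design.

The restriction on scans matters for dense, noisy markers. Suppose that $G$ is uniform and all carriers have jumps of size $\delta$. The exponent of a scan, divided by the optimal exponent in Theorem 2(a), is then at most

$$4(2B+1)(1/w+\delta^2).$$

For $B=1$, $w=1001$ and $\delta=0.03$, this is less than 0.023 for every combining rule.

## 5. Discussion

At every bandwidth, the SaRa statistic at $t$ has the same law for a change-point at $t+d$ as for one at $t-d$. A scan can tell the two sides apart only by moving $t$, and a small move reveals new data only at the centers and ends of its windows. The proof of Theorem 4 bounds the information in those $2B+1$ short intervals.

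The identity in Theorem 1(b) has a version without normality, which covers sequencing counts. In case (M), let the observations be independent given the change-point, with density $p_0$ before it and $p_1$ after it. Suppose that $J=\mathrm{KL}(p_0\|p_1)+\mathrm{KL}(p_1\|p_0)$ is finite. We show in Section A.5 that

$$K(d)+K(-d)\le Jd\,\omega_d,\qquad\text{and}\qquad K(1)+K(-1)=J/w\ \text{ for uniform }G. \tag{5.1}$$

We have not determined the optimal constants for nonuniform shifts, or for windows too short to identify the carriers. The lower bounds hold in those settings but need not be sharp.

## Appendix: Proofs

We use the standard inequalities $H^2\le\mathrm{KL}$, $H^2/2\le\mathrm{TV}\le H$ and $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Chapter 2). The affinity $1-H^2/2$ is multiplicative over independent samples and bounds $P(dQ/dP\ge1)$.

For one sequence with jump $\delta$, let $P_u$ and $E_u$ denote its law and expectation when its own change-point is $u$. Put $L_u=dP_u/dP_0$ and $q_\tau=dQ_\tau/dP_0=\int L_{\tau+u}\,G(du)$. Under $P_u$,

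$$L_v/L_u=\exp\big[-\delta\{\beta(v)-\beta(u)\}-\delta^2|v-u|/2\big].$$

### A.1. Proof of Theorem 1

Let $k(u)=\mathrm{KL}(P_u\|Q_0)$. Since $\beta(u)$ has mean zero,

$$k(u)=-\mathbb E\log\int\exp\{-\delta\beta(v)-\delta^2|v-u|/2\}\,G(dv). \tag{A.1}$$

Similar logarithmic functionals are used in the study of Pitman estimators (Novikov and Kordzakhia, 2013). Formula (A.1) shows three things:

- $k$ is even;
- $k$ is Lipschitz with constant $\delta^2/2$;
- $k$ has slope exactly $\delta^2/2$ from the right endpoint of the support of $G$ onward.

By translation invariance,

$$E_u\log(q_d/q_0)=k(u)-k(u-d). \tag{A.2}$$

*(a)* Integrating (A.2) against $G_d$ gives $K(d)=\mathbb E\{k(U+d)-k(U)\}$, which is even in $d$. Hence

$$2K(d)=K(d)+K(-d)=\int\{k(u)-k(u-d)\}\,(G_d-G)(du)\le\delta^2d\,\omega_d.$$

The measure $G_d-G$ is nonnegative to the right of $d/2$ and nonpositive to its left. Thus $\omega_d=\Pr(-d/2<U\le d/2)\le d/w$.

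*(b)* Write $w=2j+1$. For an integer $d\ge0$, telescoping gives

$$K(d+1)-K(d)=\{k(j+d+1)-k(d-j)\}/w.$$

Here $k(j+d+1)=k(j)+(d+1)\delta^2/2$. Also $k(d-j)\le k(j)+d\delta^2/2$, with equality for $d=0$. Each increment is therefore at least $\delta^2/(2w)$, and the first equals it.

*(c)* Almost everywhere, $g=\int1_{[-r,r]}\,\nu(dr)$ for a measure $\nu$ of mass $1/w$ on $(0,R/2]$. So $q_\tau$ is positive and continuously differentiable in $\tau$, with

$$\dot q_\tau=\int(L_{\tau+r}-L_{\tau-r})\,\nu(dr).$$

For bounded $\tau$, the score $S_\tau=\dot q_\tau/q_\tau$ satisfies $|S_\tau|\le w^{-1}\sup L/\inf L$, with the extrema taken over a fixed compact interval. This bound has all moments under every $P_u$. The Fisher information $I$ is thus finite, and it is constant by translation invariance. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6).

By dominated convergence in (A.2), $k$ is differentiable and $E_uS_0=k'(u)$. Therefore

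$$I=E_0(\dot q_0S_0)=\int\{k'(r)-k'(-r)\}\,\nu(dr)\le\delta^2/w.$$

For uniform $G$, the measure $\nu$ is concentrated at $w/2$, and $k'(\pm w/2)=\pm\delta^2/2$. This gives equality.

*(d)* The upper bound follows from $H^2\le\min\{K(d),2\omega_d\}$, part (a) and $\omega_d\le\min(d/w,1)$.

For the lower bound, let $\hat u$ maximize $L_v$ over $v\in\mathbb R$. By Brownian scaling, under $P_u$,

$$\hat u=u+\zeta/\delta^2, \tag{A.3}$$

where $\zeta$ is distributed as the maximizer of $\beta(x)-|x|/2$. This law is symmetric and has finite variance (Ibragimov and Has'minskii, 1981, Chapter VII). Put $c_0=\mathbb E|\zeta|$. There are three ranges of $d$.

First let $8c_0/\delta^2\le d\le2w$, and let $A=\{\hat u>w/2\}$. In both cases, $\Pr(U>w/2-z)\le2\max(z,0)/w$. Hence

$$Q_0(A)\le\frac{c_0}{w\delta^2}\le\frac d{8w},\qquad Q_d(A)\ge\frac12\min(d/w,1)\ge\frac d{4w}.$$

Since $H\ge Q_d(A)^{1/2}-Q_0(A)^{1/2}$, we get $H^2\ge cd/w$.

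Next let $d\ge2w$. The increment of $Y$ over $[w/2,d-w/2]$ is normal with variance $d-w$ under both laws, and its means differ by $\delta(d-w)$. Hence

$$1-H^2(Q_d,Q_0)/2\le e^{-\delta^2d/16}, \tag{A.4}$$

which gives the claim.

Finally let $d<d_0=\min(2w,8c_0/\delta^2)$. Choose an integer $n$ with $d_0\le nd\le2d_0$. Since $\delta^2nd\le16c_0$ and $nd/w\le4$, the first two ranges give $H^2(Q_{nd},Q_0)\ge c\delta^2n^2d^2/w$. The triangle inequality gives $H(Q_{nd},Q_0)\le nH(Q_d,Q_0)$. So $H^2(Q_d,Q_0)\ge c\delta^2d^2/w\ge c\varphi_\delta(d)$. ∎

### A.2. Proof of Theorem 2

We may take $\mu_i=0$. The pairs $(\delta_i,Y_i)$ are then independent and identically distributed. Their divergences and Fisher information are those of Theorem 1, averaged over $\delta$.

Let $\mathcal C_\ell$ be the $\sigma$-field generated by the contrasts of one sequence on $[-\ell,\ell]$. These $\sigma$-fields increase with $\ell$. Their limit determines $(\delta,Y)$, because $Y(t)+tY(-\ell)/\ell$ is a contrast that tends to $Y(t)$, and $Y(t)/t\to\delta$ as $t\to\infty$, almost surely.

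*(a)* The Chernoff–Stein lemma states that $\liminf P^N(A_N)>0$ implies $\liminf N^{-1}\log Q^N(A_N)\ge-\mathrm{KL}(P\|Q)$. Apply it to $A_N=\{\tau\notin\hat\theta\}$, with $Q$ the law at $\tau$ and $P$ the law at an adjacent marker. Theorem 1(a) bounds the divergence by $\kappa/(2w)$.

For uniform $G$, Theorem 1(b) shows that the divergence between any two locations is at least $\kappa/(2w)$. Divergences converge along increasing $\sigma$-fields. For large $\ell$, all the finitely many divergences on $\mathcal C_\ell$ therefore exceed $\lambda$. By the law of large numbers, each $t\ne\tau$ is excluded with probability tending to one. Markov's inequality gives $\Pr_\tau\{\Lambda_\ell(s)-\Lambda_\ell(\tau)>N\lambda\}\le e^{-N\lambda}$, and we sum over $s$.

*(b)* The van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the sample and prior Fisher informations (Gill and Levit, 1995). The first is at most $N\kappa/w$. The second is $10/a^2$ for the prior density proportional to $(1-\tau^2/a^2)^2$.

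For uniform $G$, the model for $(\delta,Y)$ is differentiable in quadratic mean as in Section A.1, with information $\kappa/w$. This property passes to a sub-$\sigma$-field, where the score is the conditional expectation of the original score (Le Cam and Yang, 1988). By martingale convergence, the information $I_\ell$ on $\mathcal C_\ell$ tends to $\kappa/w$.

Fix $\ell$ with $I_\ell>0$. For bounded deterministic $x_N$, local asymptotic normality (van der Vaart, 1998, Theorem 7.2) gives

$$\Lambda_\ell(\tau+x_N/\sqrt N)-\Lambda_\ell(\tau)=x_NT_N-x_N^2I_\ell/2+o_p(1),\qquad T_N\Rightarrow N(0,I_\ell).$$

By Theorem 4(c), proved independently below, $\sqrt N(t_0-\tau)$ is tight. Since $t_0$ lies on a grid, only boundedly many deterministic values need be considered outside an event of arbitrarily small probability. The expansion thus holds at the three interpolation points. Hence $\sqrt N(\hat\tau-\tau)=T_N/I_\ell+o_p(1)$, and $v_\ell=1/I_\ell$. ∎

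### A.3. Proof of Theorem 3

For $0<\epsilon\le1$ we have $\sum_i\varphi_{\delta_i}(\epsilon d_*)\le\epsilon$. Indeed, if $d_*\le w$, the second factor of each $\varphi_{\delta_i}$ is linear on $[0,d_*]$. If $d_*>w$, minimality forces $\delta_i^2d_*\le1$ for all $i$, so the first factor is linear there.

By Theorem 1(d), two locations within $\epsilon d_*$ of each other give samples within total variation $\sqrt{2\epsilon}$. Taking $\epsilon=1/8$ proves the lower bound.

For two locations at distance $d\ge d_*$, the affinity of the samples is at most $e^{-cd/d_*}$. When $d\le2w$, this follows from Theorem 1(d) and $\varphi_{\delta_i}(d)\ge\varphi_{\delta_i}(d_*)\,d/(2d_*)$. When $d>2w$, it follows from (A.4) and $d_*\sum_i\delta_i^2\ge1$.

Let $\hat\tau$ maximize the likelihood over the grid $\epsilon d_*\mathbb Z$. If $\tau$ is on the grid, a maximizer exists almost surely by the Borel–Cantelli lemma, and

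$$\Pr\nolimits_\tau(|\hat\tau-\tau|\ge xd_*)\le2\sum_{j\ge x/\epsilon}e^{-cj\epsilon},\qquad x\ge1.$$

Moving a general $\tau$ to the grid changes probabilities by at most $\sqrt{2\epsilon}$ and errors by at most $\epsilon d_*$. Take $\epsilon$ small and then $x$ large, both depending only on $\alpha$. ∎

### A.4. Proof of Theorem 4

The lower bounds rest on the following lemma. Compared with Theorem 1(a), it gains the factor $r$.

**Lemma.** *Consider one sequence with jump $\delta$, under the two locations $\tau=m\pm d/2$, where $d>0$ is an integer in case (M). In either direction, the divergence between the two laws of*

$$\{D(t,h_b):|t-m|\le r,\ 1\le b\le B\}$$

*is at most $4(2B+1)\,r\,d^2(\delta^2+R\delta^4)/w^2$.*

*Proof.* Translate so that $m=0$. The statistics do not depend on the baseline, so take $\mu=-\delta/2$. Let $G_\pm$ be the law of the individual change-point $u=U\pm d/2$.

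*Step 1: fold the sequence at zero.* For $s\ge0$, put

$$O(s)=\frac{Y(s)+Y(-s)}{\sqrt2},\qquad V(s)=\frac{Y(s)-Y(-s)}{\sqrt2}.$$

Given $u$, the mean of $Y(s)$ is $\delta(|s-u|-|u|)/2$. So, for independent Brownian motions $\beta'$ and $\beta''$,

$$dO=\frac\delta{\sqrt2}1(s>|u|)\,ds+d\beta',\qquad dV=-\frac\delta{\sqrt2}\xi_s(u)\,ds+d\beta'',$$

where $\xi_s(u)=\operatorname{sgn}(u)1(|u|>s)$. Since $G$ is symmetric, $O$ has the same law under both hypotheses.

Let $\mathcal E$ be the set of $s\ge0$ within distance $r$ of $\{0,h_1,\dots,h_B\}$. Its length satisfies $|\mathcal E|\le(2B+1)r$. We have

$$h_bD(t,h_b)=-\sqrt2\,O(h_b)+2Y(t)-\{Y(t-h_b)-Y(-h_b)\}-\{Y(t+h_b)-Y(h_b)\}.$$

The statistics in the lemma are therefore functions of $O$ and of the increments of $V$ on $\mathcal E$. It suffices to bound the divergence $K^*$ for these larger data. Reflection fixes $O$, negates $V$ and exchanges the hypotheses, so $K^*$ is the same in both directions.

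*Step 2: compare the two filters.* We use the following consequence of Girsanov's theorem (Weissman, 2010). Suppose that a bounded input $x_s$ is observed in independent standard white noise on a finite interval. For two input laws $P$ and $Q$, the divergence between the output laws is $\frac12\int E_P(\hat x^P_s-\hat x^Q_s)^2ds$. Here $\hat x_s$ is the conditional mean of $x_s$ given the output up to time $s$.

Let $\mathcal G_s$ be generated by all of $O$ and by the increments of $V$ on $\mathcal E\cap[0,s]$. Write a bar for $E_0(\cdot\mid\mathcal G_s)$, and put

$$q_\pm=\int L_u\,G_\pm(du),\qquad n_\pm=\int\xi_s(u)L_u\,G_\pm(du),\qquad q=(q_++q_-)/2.$$

By Bayes' formula, the two conditional means of $\xi_s$ are $a_\pm=\bar n_\pm/\bar q_\pm\in[-1,1]$. Apply the cited formula conditionally on $O$, joining the intervals of $\mathcal E$ end to end. Averaging the two directions gives

$$K^*=\frac{\delta^2}4\int_{\mathcal E}E_0\{\bar q\,(a_+-a_-)^2\}\,ds.$$

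Let $X_+$ and $X_-$ be the integrals of $L_u$ against the positive and negative parts of $G_+-G_-$. These parts lie on $u>0$ and $u<0$ respectively, and each has mass $\omega_d$. The identity

$$\bar q\,(a_+-a_-)=(\bar n_+-\bar n_-)-\tfrac12(a_++a_-)(\bar q_+-\bar q_-)$$

gives

$$\bar q\,|a_+-a_-|\le\bar X_++\bar X_-+|\bar X_+-\bar X_-|=2\max(\bar X_+,\bar X_-).$$

Jensen's inequality for the jointly convex function $x^2/y$ now yields

$$K^*\le\delta^2|\mathcal E|\,\Gamma,\qquad\Gamma=E_0\frac{X_+^2+X_-^2}{q}. \tag{A.5}$$

*Step 3: show that $\Gamma\le4d^2(1+R\delta^2)/w^2$.* If $\delta^2d>1$, use $X_\pm\le2q$ to get $\Gamma\le4\omega_d\le4d/w\le4R\delta^2d^2/w^2$.

Now let $\delta^2d\le1$. We have $X_+^2+X_-^2=(q_+-q_-)^2+2X_+X_-$. The inequality $2(x-y)^2/(x+y)\le(x-y)\log(x/y)$ and Theorem 1(a) give

$$E_0\{(q_+-q_-)^2/q\}\le2K(d)\le\delta^2d^2/w.$$

For $s<0<t$, the product $L_sL_t$ is a probability density with respect to $P_0$. By the Cameron–Martin theorem, this change of measure multiplies $L_v$ by $e^{\delta^2\min(v,t)}$ for $v\ge0$, and by $e^{\delta^2\min(|v|,|s|)}$ for $v<0$. It can only increase $q$. Hence $E_0(L_sL_t/q)\le E_0(1/q)$, and so

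$$E_0(X_+X_-/q)\le\omega_d^2\,E_0(1/q).$$

Let $G^*=(G_++G_-)/2$ and $z=\int e^{-\delta^2|v|}G^*(dv)$. By the Cauchy–Schwarz inequality,

$$z^2/q\le\int e^{-2\delta^2|v|}L_v^{-1}\,G^*(dv).$$

Since $E_0L_v^{-1}=e^{\delta^2|v|}$, it follows that $E_0(1/q)\le1/z$.

The mean of $e^{-\delta^2|v|}$ over $[-y,y]$ is at least $1/(1+\delta^2y)$. By the trapezoid inequality for a convex function, its mean over $\{-j,\dots,j\}$ is at least its mean over $[-j-\frac12,j+\frac12]$. The law $G$ is a mixture of such uniform laws, so

$$z\ge e^{-\delta^2d/2}\,\mathbb Ee^{-\delta^2|U|}\ge\frac{e^{-1/2}}{1+\delta^2R/2}\ge\frac1{2+\delta^2R}.$$

Altogether,

$$\Gamma\le\frac{d^2}{w^2}\{\delta^2w+2(2+\delta^2R)\}\le\frac{4d^2}{w^2}(1+R\delta^2).$$

Substituting in (A.5) proves the lemma. ∎

For all $N$ sequences, with the jumps revealed, the divergence in the lemma is thus at most

$$4(2B+1)N\gamma\,rd^2. \tag{A.6}$$

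The law of $\mathcal M-\tau$ does not depend on $\tau$, so we may compare any convenient locations.

*(a)* Let $A=\{W(0)\ge W(1)\}$. Then $0\in\mathcal M$ implies $A$, and $1\in\mathcal M$ implies $A^c$. Hence

$$2\Pr\nolimits_\tau(\tau\notin\mathcal M)\ge\Pr\nolimits_0(A^c)+\Pr\nolimits_1(A)\ge\tfrac12e^{-2(2B+1)N\gamma},$$

by (A.6) with $m=r=1/2$ and $d=1$.

*(b)* Write $\epsilon=\epsilon_N$, and let $p_N$ be the probability in question. Fix an integer $n$, and put $\tau_j=2j\epsilon$ for $1\le j\le n$. The interval $\mathcal J=[\epsilon,(2n+1)\epsilon]$ is shorter than $h$ for large $N$.

Let $A_j$ be the event that the leftmost maximizer of $W$ on $\mathcal J$ lies in $(\tau_j-\epsilon,\tau_j+\epsilon)$. Then $\Pr_{\tau_j}(A_j)\ge p_N$. The events are disjoint, so $\Pr_{\tau_1}(A_j)\le1/n$ for some $j$.

Compare $\tau_1$ with this $\tau_j$, taking $r=2n\epsilon$ and $d\le2n\epsilon$. By (A.6) and Theorem 1(a), the divergence between the two laws of $W$ on $\mathcal J$ is at most

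$$N\min\Big\{4(2B+1)\gamma(2n\epsilon)^3,\ \frac{\kappa(2n\epsilon)^2}{2w}\Big\}.$$

This tends to zero because $\epsilon=o(\rho_N)$. Therefore $\limsup p_N\le1/n$, and $n$ is arbitrary.

*(c)* Constants in this part do not depend on $N$ or $B$. Let $f$ be the odd function equal to $f_b$ on $(h_{b-1},h_b]$ and to zero beyond $\bar h$. Put $F(x)=\int_{|x|}^\infty f$. Then

$$Z_i(t)=\int f(s-t)\,dY_i(s)=\delta_iF(t-\tau-U_i)+\int f(s-t)\,d\beta_i(s).$$

On $(0,\bar h)$ we have $\min(s,\bar h-s)/\bar h\le f(s)\le1$.

The mean of $W(t)/N$ is $\|f\|_2^2+\kappa M(t-\tau)$, where $M(x)=\mathbb EF^2(x-U)$ is even. With $\nu$ as in Section A.1,

$$-M'(x)=\int\{F^2(r-x)-F^2(r+x)\}\,\nu(dr).$$

The integrand is nonnegative for $x\ge0$. Some compact interval in $(0,\bar h)$ has positive $\nu$-mass, and $Ff$ is bounded below on a neighborhood of it. So $-M'(x)\ge cx$ for small $x\ge0$. By monotonicity, $M(0)-M(x)\ge cx^2$ on the whole bounded search range, after reducing $c$.

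The function $f$ has total variation at most 4. Its jumps are at most $2/B$ and occur at multiples of $\bar h/B$. Bounding the squared $L^2$ norm by the product of the $L^1$ and supremum norms gives

$$\|f(\cdot-x)-f\|_2^2\le8(x^2/\bar h+x/B),\qquad x\ge0.$$

Put $\psi(x)=x+\sqrt{x/B}$. Since $F$ is bounded and 1-Lipschitz and $\mathbb E\delta^8<\infty$,

$$\|Z_i(t)\|_8\le C,\qquad\|Z_i(t)-Z_i(s)\|_8\le C\psi(|t-s|).$$

Let $X=(W-\mathbb EW)/N$. Hölder's inequality and independence give $\|X(t)-X(s)\|_4\le CN^{-1/2}\psi(|t-s|)$. The paths are continuous, so dyadic chaining gives

$$\mathbb E\sup_{|t-\tau|\le r}|X(t)-X(\tau)|\le CN^{-1/2}\sum_{j\ge0}2^{j/4}\psi(2^{-j}r)\le CN^{-1/2}\psi(r).$$

If $2^j\rho<|\tilde\tau-\tau|\le2^{j+1}\rho$, the supremum with $r=2^{j+1}\rho$ is at least $c4^j\rho^2$. Markov's inequality and summation over $j\ge0$ yield

$$\Pr\nolimits_\tau(|\tilde\tau-\tau|>\rho)\le C\{(N\rho^2)^{-1/2}+(NB\rho^3)^{-1/2}\}.$$

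Thus $\tilde\tau-\tau=O_p(\rho_N)$. When $|\tilde\tau-\tau|<h$, the screening window of $\tilde\tau$ lies inside the search interval, so $\tilde\tau\in\mathcal M$. ∎

### A.5. Proof of (5.1)

Again put $k(u)=\mathrm{KL}(P_u\|Q_0)$, which is finite by convexity. The laws $P_u$ and $P_{u+1}$ differ only at marker $u+1$. Under $Q_0$, the conditional density of that observation given all the others is a mixture $p$ of $p_0$ and $p_1$. By the chain rule and convexity,

$$k(u+1)-k(u)=E_u\{\mathrm{KL}(p_0\|p)-\mathrm{KL}(p_1\|p)\}\in\big[-\mathrm{KL}(p_1\|p_0),\ \mathrm{KL}(p_0\|p_1)\big].$$

So $k(u)-k(u-d)$ ranges over an interval of length at most $Jd$. By (A.2), its integral against $G_d-G$ is $K(d)+K(-d)$. This proves the inequality.

For $G$ uniform on $\{-j,\dots,j\}$ and $d=1$, the measure $G_1-G$ has masses $1/w$ at $j+1$ and $-1/w$ at $-j$. At these two markers, $p=p_1$ and $p=p_0$ respectively. Both endpoints of the interval are attained, and the integral equals $J/w$. ∎
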